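# Metadeliberation Auctions with Limited Liability

Claude

*Autonomous unpublished manuscript*

## Abstract

In the metadeliberation auction of Cavallo and Parkes (2008), bidders take turns doing costly research on a resource before it is sold. The auction is efficient, but a bidder pays for the delay it causes even if it leaves with nothing. We determine, up to absolute constants, how much welfare survives when such losses are capped.

Suppose there are $n$ bidders with values in $[0,1]$ and discount factor $\gamma$, the center controls who deliberates, and the winner may continue its research after the sale. Participation is voluntary, there is no deficit, and no bidder's net payments may exceed the worth of what it receives by more than $B\le 1$. The best fraction of optimal welfare that can be guaranteed is then
$$\Theta\big(1-\gamma+n^{-1/2}+B^{1/3}\big).$$
The impossibility holds for Bayes–Nash implementation, even if the center knows the prior and observes every research outcome. It is matched by a prior-free, dominant-strategy auction that pools deposits by lottery. We also give tight bounds, with different exponents, for a center that never pays bidders (when they are sufficiently patient) and for a winner that must consume at once (when $\gamma\ge1/2$).

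## Introduction

Suppose the owner of a prototype lets interested firms test it, one at a time, before selling it. A test may reveal a valuable use, but it also keeps every other firm waiting. Cavallo and Parkes (2008) show how to coordinate such *deliberation* optimally among self-interested agents. Their auction charges each agent rent for the time it uses, and it is individually rational in expectation. An unlucky agent, however, pays rent and receives nothing. In their first example, an agent with initial value 10 pays about 36 for one experiment that will probably fail.

Many sellers cannot collect such payments, because bidders can walk away or have posted only small deposits. We ask how far the auction can be improved in this respect. Call a mechanism's *exposure* the largest amount by which an agent's net payments can exceed the worth of what it receives. With exposure zero, losers make no net payment and the winner never overpays.

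Our first contribution is a lower bound. With exposure zero and $\gamma\ge1-n^{-1/2}$, no individually rational mechanism without a deficit can guarantee more than an $O(n^{-1/2})$ fraction of optimal welfare. Restoring a constant fraction takes a subsidy of order $n$, although the resource is worth at most 1. The obstacle is a crowd of speculators whose research looks like that of serious contenders but succeeds much less often. When time cannot be priced, they ask for it too.

Our second contribution is an auction that matches the bound at every exposure $B$. It offers short trials to randomly chosen finalists, followed by a low posted price, and it pays the finalists' rent out of everyone's deposits. It relies on refunds and on the winner's ability to finish its research after buying. We show that removing either feature changes the answer. For values in $[0,1]$ and no deficit, the results are as follows.

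| Setting | Best guaranteed fraction | Theorems |
|---|---|---|
| The winner may keep deliberating | $\Theta(1-\gamma+n^{-1/2}+B^{1/3})$ | 1, 2 |
| The same, but the center never pays an agent; $1-\gamma\le\max\{1/n,B\}$ | $\Theta(n^{-1/2}+B^{1/2})$ | 3 |
| The winner must consume at once; $\gamma\ge1/2$ | $\Theta(n^{-1}+B^{1/2})$ | 4 |

**Related work.** The auction of Cavallo and Parkes builds on the dynamic pivot mechanism (Bergemann & Välimäki 2010), whose participation constraint holds after every history but averages over future events. Without discounting, Kleinberg, Waggoner, and Weyl (2016) show that a descending auction, in which only the winner pays, obtains a constant fraction of optimal welfare under costly inspection. Our lower bound shows that no such guarantee is available at zero exposure once agents compete for time.

Participation constraints on realized outcomes have been studied mainly for revenue maximization. Examples are withdrawal rights (Krähmer & Strausz 2015), ex post participation (Ashlagi, Daskalakis, & Haghpanah 2016), and limited liability (Braverman, Schneider, & Weinberg 2021). Che and Kim (2010) show that payments contingent on success can select the wrong bidder, which is close in spirit to our speculators. In static auctions, budgets are known to make random assignment useful (Che, Gale, & Kim 2013) and to cost a factor of $n$ in welfare (see Dobzinski & Paes Leme 2014). The last row of the table is a dynamic relative of that fact. To our knowledge, the tradeoff between exposure and welfare has not previously been determined for deliberation auctions.

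Our auction borrows several tools. The combination of a second-price auction, a random sample, and a posted price follows Dobzinski, Nisan, and Schapira (2006). The split of welfare into revenue and utility comes from prophet inequalities (Samuel-Cahn 1984; Feldman, Gravin, & Lucier 2015). Pooling small contributions by lot is the principle of a random savings association (Besley, Coate, & Loury 1993).

## The setting

A set $I$ of $n$ risk-neutral agents competes for one resource. All parties discount by $\gamma\in(0,1)$. The private *type* of agent $i$ consists of a finite Markov chain with an initial state, a value $v_i(s)\in[0,1]$ for consuming the resource in each state $s$, and a cost $c_i\ge0$. A deliberation step takes one period, costs $c_i$, and advances the chain. Its result is seen at the start of the next period.

We keep the four assumptions of Cavallo and Parkes. Values never decrease along a transition, the chains are independent, nobody deliberates before the mechanism starts, and at most one agent deliberates in each period. We read the last as giving the center control of access to the resource.

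In each period $t=0,1,\dots$, messages are exchanged and each agent $i$ makes a payment $p_i^t$, which may be negative. The center then lets one agent deliberate, or waits, or *closes* the auction by allocating the resource to at most one agent. The center may randomize. No payments follow the closing date $T$.

The *stand-alone value* of agent $i$ is the solution of
$$u_i(s)=\max\{v_i(s),\ -c_i+\gamma\,\mathbb E[u_i(s')\mid s]\}.$$
We write $u_i$ for its value at the initial state, and put $m=\max_i u_i$.

Under **open ownership**, the winner may deliberate further before consuming, so the *worth* of the resource to it is $w_i(s)=u_i(s)$. Cavallo and Parkes consider such deliberation in their Example 1. Under **immediate consumption**, which is how their decision process is written, the worth is $w_i(s)=v_i(s)$. We assume open ownership until the last extension.

Let $V(A)$ be the optimal expected discounted value, net of deliberation costs, when only the agents in $A$ are present. It is the same under both conventions. Put $V^*=V(I)$.

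Agent $i$'s net gain from date $t$ onward, discounted to date 0, is
$$N_i^t=\gamma^T w_i(s_i^T)\,\mathbf 1\{i\text{ wins and }T\ge t\}-\sum_{t'\ge t}\gamma^{t'}p_i^{t'}.$$
Its utility is the expectation of $N_i^0$ minus its discounted deliberation costs before closing. The welfare $W$ is the sum of the utilities and the expected discounted revenue. We assume that discounted payments are absolutely summable in expectation.

**Definition 1 (Admissible).** *Let $B\in[0,1]$ and $S\ge0$. A mechanism, together with a Bayes–Nash equilibrium for a given prior, is $(B,S)$-admissible if:*

1. *every type of every agent has nonnegative expected utility (IR);*
2. *the expected discounted revenue is at least $-S$;*
3. *the exposure is at most $B$: almost surely, $N_i^t\ge-\gamma^tB$ for all $i$ and $t$.*

Thus $S$ is a permitted subsidy. Exposure does not count the agent's own deliberation costs before closing. Throughout, we put
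$$\beta=\min\{1,\ B+S/n\}.$$

Our negative results hold even for a center that observes every deliberation step and every state reached, so that only transition probabilities and costs are private. Our positive results use no such observation, and they meet a stronger standard.

**Definition 2 (Strongly admissible).** *A mechanism is strongly $(B,S)$-admissible if it uses no prior and has weakly dominant strategies under which, for every type profile, conditions 1 and 3 hold and the realized discounted revenue is always at least $-S$.*

### Background: Two bounds on optimal welfare

For $\lambda\ge0$, give agent $i$ the additional option of retiring with reward $\lambda$:
$$\varphi_i(s)=\max\{\lambda,\ v_i(s),\ -c_i+\gamma\,\mathbb E[\varphi_i(s')\mid s]\}.$$
Let $R_i(\lambda)=\varphi_i(s_i^0)-\lambda\ge0$. Fix a deterministic optimal rule for this problem, which consumes or retires after $\tau$ steps. Let $X$ be its discounted consumption value minus its discounted costs. Let $O=1-\gamma^\tau\mathbf 1\{\text{retire}\}$ be the discounted share of time for which it occupies the resource. Then
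$$R_i(\lambda)=\mathbb E[X-\lambda O].\tag{1}$$

The first lemma is the usual Lagrangian bound for bandits (Whittle 1988), and the second is a standard sampling argument. We prove both for completeness.

**Lemma 1.** *For all $A\subseteq I$ and $\lambda\ge0$, $V(A)\le\lambda+\sum_{i\in A}R_i(\lambda)$. In particular, $V^*\le\sum_i u_i$ and $m\ge(1-\gamma)V^*$.*

*Proof.* Put $\Phi(s)=\lambda+\sum_{i\in A}(\varphi_i(s_i)-\lambda)$. Every summand is nonnegative, so $\Phi\ge\gamma\Phi\ge0$ and $\Phi(s)\ge v_i(s_i)$. Also $\Phi(s)\ge-c_i+\gamma\,\mathbb E[\Phi(s')]$ when $i$ deliberates. Thus $\Phi$ is a bounded supersolution of the Bellman equation, and it dominates $V(A)$.

Taking $\lambda=0$ gives $V^*\le\sum_iu_i$. Now take $\lambda=m/(1-\gamma)$. A rule that does not retire at once has $O\ge1-\gamma$ and $\mathbb E X\le m$. By (1), every $R_i(\lambda)$ is zero, so $V^*\le\lambda$. □

**Lemma 2.** *Suppose $0<m\le V^*/16$, and let $Q$ contain each agent independently with probability $1/2$. With probability at least $3/8$,*
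$$V^*/4\le V(Q)\le V(I\setminus Q).$$

*Proof.* Let $a_i$ be agent $i$'s expected discounted value minus costs under an optimal policy for $I$, so that $\sum_ia_i=V^*$. A group $A$ can follow that policy by simulating the absent agents and waiting during their steps. Hence $V(A)\ge\sum_{i\in A}a_i$. Taking $A=\{i\}$ gives $a_i\le m$, and taking $A=I\setminus\{i\}$ gives $a_i\ge0$.

The sum $\sum_{i\in Q}a_i$ therefore has mean $V^*/2$ and variance at most $mV^*/4$. By Chebyshev's inequality, it lies in $[V^*/4,3V^*/4]$ with probability at least $3/4$. On this event both $V(Q)$ and $V(I\setminus Q)$ are at least $V^*/4$. The event is invariant under exchanging $Q$ with its complement, so requiring $V(Q)\le V(I\setminus Q)$ loses at most half its probability. □

## Results: The Cost of Protecting Bidders

The hard priors have two types, a *contender* $H$ and a *speculator* $L$, with the same states and the same values. They are built from *stages*. For $1-\gamma\le y<1$, a stage of size $y$ is a path of $d$ deliberation steps, where $d$ is the least integer with $\gamma^d\le1-y$. Only its last step has a random result. Since $\gamma^d>\gamma(1-y)\ge(1-y)^2$,
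$$y\le1-\gamma^d\le2y.\tag{2}$$

Fix $x\le1/16$ with $nx^2\ge36$. The *main stage* has size $x$ and ends in an absorbing state of value $1$, $4x$, or $0$. All earlier states have value 0.

| Type | Pr[value $1$] | Pr[value $4x$] | Pr[value $0$] | Cost per step |
|---|---|---|---|---|
| $H$ | $x$ | $1/4$ | $3/4-x$ | $(1-\gamma)/8$ |
| $L$ | $x^2$ | $1/2$ | $1/2-x^2$ | $0$ |

We use two versions. The second is needed only in the first extension.

- **One stage.** The chain is the main stage. Put $r=1$.
- **Two stages.** The chain begins with a *screening stage* of size $x^2$. This ends either in a *lead*, which is the start of the main stage, or in an absorbing state of value 0. Type $H$ finds a lead with probability $r=x$, and type $L$ always finds one.

We assume $1-\gamma\le rx$, so that the stages are defined. Each agent is independently of type $H$ with probability
$$q=\frac1{nrx}\le\frac1{36}.$$

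The speculator has the larger expected final value and has no costs. Hence **the resource is worth at least as much to $L$ as to $H$ in every state**. This is the purpose of the middle outcome: the center cannot deter speculators by threatening to sell to them early. Moreover, outside the state of value 1, the worth to either type is at most $4x$.

A contender that completes a stage of size $y$ at date $t$ has paid for $d$ distinct earlier periods. The discounted cost of these steps is at least
$$\frac{1-\gamma}{8}\,(\gamma^{t-1}+\dots+\gamma^{t-d})\ \ge\ \frac{\gamma^t y}{8}.\tag{3}$$

For a given mechanism and equilibrium, let $C_i$ be agent $i$'s expected discounted deliberation cost before closing, conditional on being of type $H$. The total expected cost is $C=q\sum_iC_i$.

**Lemma 3.** *In both versions, $\mathbb E V^*\ge1/21$, and every mechanism has $W\le5x+7C$.*

*Proof.* Consider the policy that visits the agents in order, skips speculators, runs each contender to the end, and allocates when it first finds value 1.

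Evaluate one contender's run at its starting date. By (2), its expected discounted prize is at least $rx(1-2x^2)(1-2x)\ge3rx/4$, and its expected cost is at most $(2rx+2rx)/8$. Its net contribution is thus at least $rx/4$. The run multiplies all later contributions by $\gamma^{\text{duration}}\mathbf 1\{\text{no allocation}\}$, whose mean is at least $1-2rx-2rx-rx$.

After averaging over its type, each agent contributes at least $1/(4n)$ and has a multiplier with mean at least $1-5/n$. By independence,
$$\mathbb E V^*\ge\frac1{4n}\sum_{j=0}^{n-1}\Big(1-\frac5n\Big)^j\ge\frac{1-e^{-5}}{20}\ge\frac1{21}.$$

For the second claim, allocations outside the state of value 1 contribute at most $4x$. An allocation in that state follows a successful completion of the main stage at some date $t$, and it contributes at most $\gamma^t$. Given the agent's type, the result of a completion is independent of the preceding play.

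A completion by $H$ succeeds with probability $x$, and by (3) it has cost at least $\gamma^tx/8$. These completions therefore contribute at most $8C$. A completion by $L$ succeeds with probability $x^2$. Only one agent deliberates at a time, so the $j$th completion occurs no earlier than date $jd$, where $d$ is the length of the main stage. These completions contribute at most $x^2\sum_{j\ge1}(1-x)^j\le x$. Subtracting costs gives $W\le4x+8C+x-C$. □

High welfare therefore requires contenders to incur costs. They must be compensated for those costs, and speculators can claim part of the compensation. Let $U_i^L$ be agent $i$'s equilibrium utility when it is of type $L$. Contenders have nonnegative utility and revenue is at least $-S$, so
$$(1-q)\sum_iU_i^L\le W+S.\tag{4}$$

**Lemma 4.** *Suppose each agent is independently of type $H$ with probability $q$ and of type $L$ otherwise, and the types share a chain consisting of one stage. Suppose that every outcome has positive probability under $H$ and at least $x$ times that probability under $L$. Suppose also that $L$ has no costs, and that its worth is at least that of $H$ in every state. Then every $(B,S)$-admissible mechanism satisfies*
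$$C\le\frac qx\Big(nB+\frac{W+S}{1-q}\Big).$$

*Proof.* Draw agent $i$'s outcome $\omega$ in advance, and keep it hidden until the stage is completed. Let $i$ follow the equilibrium strategy of $H$ while the others play the equilibrium. Conditional on $\omega$, the distribution of play does not depend on $i$'s true type, even if the center observes states.

Let $Y=N_i^0+B$, computed with the worth function of $H$. Every $\omega$ has positive probability under $H$, so the exposure bound gives $Y\ge0$ almost surely, conditional on each $\omega$. By IR, $\mathbb E_HY\ge C_i$.

A speculator can follow this strategy at no cost, and any allocation is worth at least as much to it. Therefore
$$U_i^L\ \ge\ \mathbb E_LY-B\ \ge\ x\,\mathbb E_HY-B\ \ge\ xC_i-B.$$
Sum over $i$ and apply (4). □

**Theorem 1.** *Assume open ownership, and let $\rho=\max\{1-\gamma,\ n^{-1/2},\ \beta^{1/3}\}$. For all $n,\gamma,B,S$, there is an i.i.d. prior on at most two types, with $\mathbb E V^*>0$, under which every $(B,S)$-admissible mechanism has $W\le1050\,\rho\,\mathbb E V^*$.*

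*Proof.* We always have $W\le\mathbb E V^*$, so we may assume $\rho\le1/96$. We may also assume $W\ge0$. Use the one-stage prior with $x=6\rho$, which meets all the conditions above. Here $q/x=1/(nx^2)\le1/36$ and $\beta\le x^3/216$. Lemma 4 gives
$$C\le\frac{36}{35}\cdot\frac{\beta}{x^2}+\frac W{35}\le\frac x{210}+\frac W{35}.$$
By Lemma 3, $W\le5x+x/30+W/5$. Hence $W\le50\rho\le1050\,\rho\,\mathbb E V^*$. □

The proof uses the exposure bound only at $t=0$. Taking $B=0$, it therefore also covers mechanisms in which each agent's realized utility at closing must be nonnegative. It shows too that when $B=0$ and $\gamma\ge1-n^{-1/2}$, guaranteeing a fixed positive fraction of optimal welfare requires $S=\Omega(n)$.

## Results: A Matching Auction

Fix $h\in(0,1/2]$ with $hn\ge1/2$, and put $k=\lceil hn\rceil$. Then $h\le k/n\le2h$. Let the *deadline* $\ell$ be the largest integer with $\gamma^\ell\ge1-h$, so that
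$$1-\gamma^\ell\le h<1-\gamma^{\ell+1}.\tag{5}$$

**Mechanism 1 (Trial auction).**

1. *Each agent joins a sample $Q$ independently with probability $1/2$. The sampled agents report their types. The center sets $\lambda=V(Q)/2$ and $P=h\lambda$.*
2. *Independently, the center draws a uniformly random set $F\subseteq I$ of $k$ finalists.*
3. *The finalists outside $Q$ take turns in a fixed order, until one buys. During its turn, an agent may deliberate for up to $\ell$ periods, at a rent of $(1-\gamma)P$ per period. It ends its turn either by leaving or by buying the resource at price $P$.*
4. *If nobody buys, the resource is not allocated.*

We also use two variants. The *free* variant has $h=1/(2\sqrt n)$ and charges no rent. The *unlimited* variant charges rent and has $\ell=\infty$.

The price is deliberately low. An agent that is still making progress at the deadline can afford to buy the resource and finish its research as the owner.

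**Lemma 5.** *Mechanism 1 and both variants have weakly dominant strategies under which they are IR and a buyer's worth is at least $P$. If $m\le V^*/16$, then $W\ge3hV^*/128$. For the unlimited variant, this also holds under immediate consumption.*

*Proof.* A sampled agent's utility does not depend on its report, so truthful reporting is weakly dominant. For any other agent, it is dominant to follow an optimal stopping rule during its turn. We fix such a rule, depending only on the agent's type and the terms offered. Leaving is always possible, which gives IR and the claim about the buyer's worth.

Condition on $Q$. For $j\notin Q$, let $G_j$ be the utility of a turn, evaluated at its start.

*Step 1: $G_j\ge R_j(\lambda)$.* Let $j$ imitate the rule in (1). If that rule retires after $\tau\le\ell$ steps, then $j$ leaves, having paid $P(1-\gamma^\tau)=PO\le\lambda O$.

Otherwise $j$ buys after $t=\min\{\tau,\ell\}$ steps. It continues the rule as owner, and it consumes if the rule would retire. Its discounted payments total $P(1-\gamma^t)+\gamma^tP=h\lambda$. In this case either $O=1$ or $O\ge1-\gamma^{\ell+1}>h$, so again $j$ pays at most $\lambda O$.

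Its value minus costs is at least $X$, and the claim follows from (1). Waiving the rent can only help. When $\ell=\infty$, the agent buys only at the moment of consumption, so open ownership is not used.

*Step 2: revenue.* Draw in advance how each agent's turn would go. Put $\Delta_j=\gamma^{\text{duration}}\mathbf 1\{j\text{ leaves}\}$ for $j\notin Q$, and $\Delta_j=1$ for $j\in Q$. These variables are independent of each other and of $F$. Let $D=\mathbb E\prod_{j\in F}\Delta_j$.

When rent is charged, a turn pays $P(1-\Delta_j)$, evaluated at its start. The payments telescope, and the expected revenue is $P(1-D)$. In the free variant, the waived rent totals at most $khP\le2h^2nP=P/2$ by (5). In every case, the expected revenue is at least $P(1-D)-P/2$.

*Step 3: utilities.* Fix $j\notin Q$. Let $F'=F$ if $j\in F$, and otherwise obtain $F'$ by replacing a uniformly random member of $F$ with $j$. Then $F'$ is distributed as $F$ conditional on $j\in F$, and
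$$F'\setminus\{j\}\subseteq F.\tag{6}$$
Each $\Delta_i$ lies in $[0,1]$. So, conditional on $j\in F$, the product of $\Delta_i$ over the finalists preceding $j$ has mean at least $D$. Agent $j$'s utility is thus at least $(k/n)DG_j\ge hDR_j(\lambda)$.

*Step 4: welfare.* We may assume $V^*>0$. On the event of Lemma 2, we have $\lambda\ge V^*/8$. On that event, Lemma 1 also gives
$$\sum_{j\notin Q}R_j(\lambda)\ge V(I\setminus Q)-\lambda\ge\lambda.$$
The conditional welfare is then at least $P(1-D)-P/2+DP=P/2\ge hV^*/16$. For every other $Q$, utilities and revenue are nonnegative. Multiplying by $3/8$ completes the proof. □

A finalist's rent can be of order $h^2$. But only about an $h$ fraction of the agents are finalists, so a deposit of order $h^3$ from everyone covers it.

**Lemma 6.** *Consider a mechanism that draws $F$ as above and closes almost surely. Suppose its only payments are a nonnegative purchase price at closing, which in equilibrium is at most the buyer's worth, and nonnegative charges to finalists. Suppose each finalist's charges, discounted to date 0, never total more than $K$, where $2hK\le\beta$. Then the payments can be rearranged so that exposure is at most $B$ and realized revenue is at least $-S$. Incentives and welfare are unchanged, and no agent's expected utility falls.*

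*Proof.* Collect a deposit $f=kK/n\le2hK$ from every agent at date 0. Record the charges instead of collecting them. At closing, pay each finalist $\gamma^{-T}$ times the difference between $K$ and its discounted charges.

This changes agent $i$'s discounted payments by $f-K\mathbf 1\{i\in F\}$. That quantity does not depend on anyone's behavior, has mean zero, and sums to zero over the agents. Incentives, expected utilities, and realized revenue are therefore unchanged.

Finally, reduce each deposit by $\min\{f,S/n\}$. This costs at most $S$ in total and leaves a deposit of at most $B$. Apart from the deposit, an agent only receives money or buys at a price no greater than its worth. □

**Theorem 2.** *Assume open ownership, and let $\rho$ be as in Theorem 1. For all $n,\gamma,B,S$, there is a strongly $(B,S)$-admissible mechanism with $W\ge\rho V^*/200$ on every type profile.*

*Proof.* Put $h=\frac12\max\{n^{-1/2},\beta^{1/3}\}$ and toss a fair coin.

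On heads, sell the resource immediately by second-price auction. Bidding $u_i$ is dominant, the exposure is zero, and the welfare is $m$.

On tails, run Mechanism 1. Use the free variant if $n^{-1/2}\ge\beta^{1/3}$, in which case the exposure is zero. Otherwise charge rent. By (5), a finalist's rent is at most $hP\le h^2$. Since $2h^3\le\beta$, we can apply Lemma 6 with $K=h^2$.

If $m>V^*/16$, heads yields more than $V^*/16$. Otherwise tails yields at least $3hV^*/128$. Both branches have nonnegative welfare, so $W\ge3hV^*/256\ge2hV^*/200$. Lemma 1 also gives $W\ge m/2\ge(1-\gamma)V^*/2$. □

**Example 1.** Take $n=1000$ and $h=0.1$. Each agent deposits $0.001$, and each of the 100 finalists is credited with $0.01$. If the sample gives $\lambda=0.4$, the price is $0.04$ and a full trial costs at most $0.004$ in rent. A finalist keeps whatever credit it does not spend. It therefore faces the full rent at the margin, although its net payments as a loser never exceed $0.001$.

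## Extensions: A Center That Only Collects

Call a mechanism *collect-only* if every payment $p_i^t$ is nonnegative. The basic auction of Cavallo and Parkes is collect-only, whereas Lemma 6 makes refunds. The next theorem shows that the cube root cannot be achieved without payments to agents.

**Theorem 3.** *Assume open ownership, and let $\rho=\max\{n^{-1/2},B^{1/2}\}$.*

*(a) Some collect-only, strongly $(B,0)$-admissible mechanism has $W\ge\rho V^*/200$ on every type profile.*

*(b) If $1-\gamma\le\rho^2$, there is an i.i.d. prior on at most two types, with $\mathbb E V^*>0$, under which every collect-only $(B,0)$-admissible mechanism has $W\le1050\,\rho\,\mathbb E V^*$.*

*Proof.* (a) Repeat the proof of Theorem 2 with $h=\rho/2$. Use the free variant if $\rho=n^{-1/2}$, and otherwise collect the rent directly. From any date, the remaining rent evaluated at that date is at most $hP\le h^2\le B$.

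(b) As before, assume $\rho\le1/96$ and $W\ge0$, and put $x=6\rho$. Use the two-stage prior. Draw both of agent $i$'s results in advance, and let $i$ follow the equilibrium strategy of $H$. Compute all gains with the worth function of $H$.

Let $\tau$ be the date on which $i$ sees its screening result. If this does not happen by closing, put $\tau=\infty$ and $N_i^\infty=0$. Neither $\tau$ nor the play before $\tau$ depends on the results drawn. Hence the quantities
$$z=\mathbb E\gamma^\tau\qquad\text{and}\qquad A=\mathbb E[N_i^0-N_i^\tau]$$
do not depend on $i$'s true type.

The exposure bound gives $Y:=N_i^\tau+\gamma^\tau B\ge0$. Put $y=\mathbb E_H[Y\mid\text{lead}]$. Without a lead, the resource is worthless to $i$ from date $\tau$ onward. Payments are nonnegative, so in that case $N_i^\tau\le0$. Since $H$ finds a lead with probability $x$, IR gives
$$C_i\le A+xy.$$

A speculator always finds a lead. Given a lead, it reaches each final outcome with at least $x$ times the probability that $H$ does. By imitating $H$, it obtains
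$$U_i^L\ge A+xy-zB\ge C_i-zB.$$
Applying (3) to the screening stage gives $C_i\ge zx^2/8$. Since $B\le x^2/36$, it follows that $U_i^L\ge C_i/2$.

By (4), $C\le2qW/(1-q)\le2W/35$. Lemma 3 now gives $W\le5x+2W/5$. Hence $W\le50\rho\le1050\,\rho\,\mathbb E V^*$. □

In this prior, the two types are equally likely to reach value 1, but a contender usually learns early that it should stop. A collect-only center has no way to reward it for stopping.

## Extensions: Immediate Consumption

Whether the winner may keep deliberating has no effect on optimal welfare. Under limited liability it has a large effect. For patient agents and $B=S=0$, forbidding it lowers the best guarantee from order $n^{-1/2}$ to order $1/n$.

**Theorem 4.** *Assume immediate consumption, and let $\rho=\max\{1/n,\ \beta^{1/2}\}$.*

*(a) Some strongly $(B,S)$-admissible mechanism has $W\ge\rho V^*/200$ on every type profile.*

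*(b) If $\gamma\ge1/2$, there is an i.i.d. prior on at most two types, with $\mathbb E V^*>0$, under which every $(B,S)$-admissible mechanism has $W\le1050\,\rho\,\mathbb E V^*$.*

*Proof.* (a) Call the right to deliberate without limit and then take the resource a *license*. Its expected value to agent $i$ is $u_i$. Let agents break ties in favor of stopping. Values are constant on each recurrent class of a chain, so a license or an unlimited turn then ends almost surely.

If $\rho=1/n$, give the license to a uniformly random agent for free. By Lemma 1, this yields at least $V^*/n$.

Otherwise put $h=\rho/2$, so that $hn\ge1/2$, and toss a fair coin. On tails, run the unlimited variant of Mechanism 1. On heads, draw $F$ and sell the license among the finalists by second-price auction, with bids capped at $h$ and a fixed tie-breaking order. Bidding $\min\{u_i,h\}$ is dominant.

Treat both the rent and the license fee as charges. In either branch a finalist is charged at most $K=h$, and $2hK\le\beta$, so Lemma 6 applies.

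We claim that heads yields at least $hm/2$. Fix $j$ with $u_j=m$, and let $E$ be the event that some finalist $i\ne j$ has $u_i\ge h$. On $E$, the winner's stand-alone value is at least $h$. So if $\Pr[E]\ge1/2$, the welfare is at least $h/2\ge hm/2$. If $\Pr[E]<1/2$, the coupling (6) gives $\Pr[E\mid j\in F]<1/2$. Then, with probability at least $h/2$, agent $j$ is a finalist and $E$ fails. In that case the winner's stand-alone value is $m$. This proves the claim.

If $m>V^*/16$, heads thus yields at least $hV^*/32$. Otherwise tails yields at least $3hV^*/128$ by Lemma 5. Hence $W\ge3hV^*/256\ge\rho V^*/200$.

(b) Assume $\rho\le1/12$ and $W\ge0$, and put $x=12\rho$. Use a single stage of size $1/2$ and length $d$, ending in value 1 or 0. Since $\gamma\ge1/2$, we have $1/4\le\gamma^d\le1/2$. Type $H$ reaches value 1 with probability $1/2$ and has cost $(1-\gamma)/8$. Type $L$ reaches value 1 with probability $x/2$ and has no cost. Let $q=1/n$.

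One contender alone yields $\gamma^d/2-(1-\gamma^d)/8\ge1/32$. Therefore $\mathbb E V^*\ge(1-e^{-1})/32\ge1/51$.

Now count completions as in Lemma 3. By (3), those of $H$ contribute at most $4C$. Those of $L$ contribute at most $(x/2)\sum_{j\ge1}2^{-j}=x/2$. All other allocations are worthless, so $W\le x/2+3C$.

Lemma 4 applies, and $1-q\ge1/2$. It gives
$$C\le\frac{2\beta+2W/n}{x}\le\frac{\rho+W}{6}.$$
Thus $W\le6\rho+(\rho+W)/2$, and so $W\le13\rho\le1050\,\rho\,\mathbb E V^*$. □

## Conclusion

Charging losers is essential to efficient metadeliberation without a subsidy. If patient agents cannot be left out of pocket by the mechanism, the best guarantee is of order $n^{-1/2}$ when the winner may continue its research, and of order $1/n$ when it may not. Observing research outcomes does not improve either order. Small deposits help considerably: under open ownership, exposure $B$ secures a fraction of order $B^{1/3}$, provided the center may pool and refund the deposits.

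Several questions remain. Our constants are far apart, and we have not determined the exposure needed to obtain a $1-\varepsilon$ fraction of optimal welfare. The sampled agents in our auction have only a weak incentive to report truthfully. Finally, our auctions assume that each agent deliberates about its own value. It would be interesting to know whether the same rates are attainable with cross-agent deliberation.
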